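# Kernels on Sample Sets in High Dimensions: Sharp Bounds for Nearest-Neighbor Divergence Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel machines can operate on sets of points once divergences between the underlying densities can be estimated. The fixed-$k$ nearest-neighbor estimator of $\int p^{1+\alpha}q^\beta$ is known to be $L_2$ consistent when the dimension $d$ is fixed. We determine its error jointly in $d$ and the sample size $n$, for log-smooth densities with sub-Gaussian tails and arbitrarily dependent coordinates. For all large $d$ and all $n\ge e^{Cd}$, a Rényi divergence of order in $(0,1)$ and size $\Lambda\ge1$ is estimated with error $O(\tau\sqrt\Lambda+\tau^2)$, where $\tau=\sqrt d\,n^{-2/d}$, and this is sharp. Divergences proportional to $d$ are therefore estimated to any fixed relative accuracy from $e^{O(d)}$ points, while every estimator needs $e^{\Omega(d)}$. Inner products behave differently: for every density in the class, $\int p^2$ is underestimated by a factor $\exp(-\Theta(dn^{-2/d}))$. We also extend the consistency theorem for bounded supports to growing $d$.

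## 1 Introduction

Learning from distributions is by now an established part of statistics and machine learning. An object such as an image is represented by a set of feature vectors, and this set is viewed as a sample from an unknown density. Sutherland, Xiong, Póczos and Schneider [1] built kernels between such sets from a $k$-nearest-neighbor ($k$-NN) estimator of $\int p^{1+\alpha}q^\beta$. Their main theorem says that the estimator is $L_2$ consistent with $k$ fixed.

That theorem also fixes the dimension, whereas the image features in [1] have dozens of coordinates. On those features the Rényi and Hellinger kernels worked well and the estimate of $\int pq$ did not, although the theorem makes no such distinction. Here we let the dimension vary and ask how large the error is.

We first give *sharp error bounds for Rényi divergences* between log-smooth densities. No product structure or log-concavity is assumed. The bounds remain valid down to $n=e^{Cd}$, where the underlying density estimates can be wrong by factors exponential in $d$. For divergences proportional to $d$, the estimator needs the *optimal number of samples*, up to the constant in the exponent.

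We then show that *inner products are harder for this estimator*. Constant relative accuracy for $\int p^2$ takes $(\Theta(d))^{d/2}$ points, and this holds for each density in the class.

Finally, we return to *densities with bounded support* and prove a finite-sample form of the consistency theorem that is uniform in the dimension.

## 2 Related Work

**Fixed-$k$ estimators.** The estimator descends from those of Leonenko et al. [2], Wang et al. [3] and Póczos and Schneider [4]. Devroye and Györfi [5] characterize the $L_1$ consistency of the related entropy estimator without smoothness assumptions. Like them and [6], we separate the probability content of a nearest-neighbor ball from the average density in it.

**Rates in fixed dimension.** Singh and Póczos [6] bound the bias by $O(n^{-s/d})$ for $s$-Hölder densities on the cube, $s\le2$, under boundary conditions. Ryu et al. [7] obtain rates for truncated estimators. Zhao and Lai [8] prove nearly minimax rates for the Kullback–Leibler (KL) divergence, and Berrett and Samworth [9] construct efficient weighted estimators with growing $k$. These results treat $d$ as a constant and do not determine how fast it may grow. Our variance bound follows the use of the Efron–Stein inequality [10] in [6].

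**Nearest neighbors in high dimensions.** Noh et al. [11] express the leading bias of the KL estimator through $\Delta p/p$ and $\Delta q/q$. The same quantities drive our analysis, which has to control the whole bias uniformly in $d$. Radovanović et al. [12] describe the tendency of central points to be chosen as neighbors. Chen [13] studies nearest-neighbor two-sample tests in growing dimension.

**Smoothing of log-smooth densities.** Chewi and Wibisono [14, Lemma 6] bound the Rényi divergence between a log-concave, log-smooth density and its Gaussian smoothing of variance $h$ by $O(hd)$. We need a bound of order $h^2d$, for balls, without log-concavity, and simultaneously over radii (Lemma 4). It starts from a change of variables of the kind used to prove exponential integrability on Wiener space [15].

**Previous work.** The consistency theorem of [1] takes $d$ fixed and $k>2\max(|\alpha|,|\beta|)+1$. It assumes a regular support, together with boundedness and uniform continuity conditions that depend on the signs of $\alpha$ and $\beta$. We analyze the same estimator, with no truncation or reweighting.

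## 3 Formal Problem Setting

### 3.1 The estimator

Let $X_{1:n}$ and $Y_{1:m}$ be independent i.i.d. samples from laws $P,Q$ on $\mathbb R^d$ with densities $p,q$. Put $N=\min(n,m)>k$. Let $\rho_i$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $X_j$, and let $\nu_i$ be the corresponding distance to $Y_{1:m}$. Write $\mathcal V(r)$ for the volume of a Euclidean ball of radius $r$. The target is $D=\int p^{1+\alpha}q^\beta$, and its estimator is

$$
\widehat D=\frac1n\sum_{i=1}^n\xi_i,\qquad
\xi_i=b\,\big((n-1)\mathcal V(\rho_i)\big)^{-\alpha}\big(m\mathcal V(\nu_i)\big)^{-\beta},\qquad
b=\frac{\Gamma(k)^2}{\Gamma(k-\alpha)\Gamma(k-\beta)}.
$$

Throughout, $k\ge1$ is fixed and $k>2\max(\alpha,\beta)$. Without this condition the variance is infinite already for uniform densities.

The linear kernel has $(\alpha,\beta)=(0,1)$, and the $L_2$ distance also uses $(1,0)$ and $(-1,2)$. We call $\alpha=-\beta$, $0<\beta<1$, the *Rényi case*. There $\Lambda=-\log D$ is $\beta$ times the Rényi divergence of order $1-\beta$, and we put $\widehat\Lambda=-\log\widehat D$. The Hellinger affinity is $D$ at $\beta=1/2$.

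Positive constants $C,c$ depend only on $\alpha,\beta,k$ and the class parameter $K\ge1$ below, and may change from line to line. **They never depend on $d$, $n$, $m$ or the densities.** We abbreviate

$$
t=n^{-2/d},\qquad \tau=\sqrt d\,t .
$$

### 3.2 Log-smooth densities

A positive $C^2$ density $p$ is *$K$-smooth* if $\|\nabla^2\log p\|_{\rm op}\le K$ everywhere. Let $\mathcal S_d(K)$ be the set of pairs of $K$-smooth densities such that

$$
\max\big(p,\ q,\ p^{1+2\alpha}q^{2\beta}\big)(x)\le\exp\big(Kd-|x|^2/K\big)\quad\text{for all }x. \tag{1}
$$

The third entry is a quantitative form of the second-moment assumption in [1]. For the Hellinger affinity it is redundant.

For example, let $p$ and $q$ each be proportional to $\exp(-|x|^2/2+\phi(x))$ for some $\phi$ with $|\phi|\le Ld$ and $\|\nabla^2\phi\|_{\rm op}\le L$. If $\alpha+\beta\ge0$, then $(p,q)\in\mathcal S_d(K)$ for a $K$ that does not depend on $d$.

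### 3.3 Densities with bounded support

Let $\mathcal M$ be a bounded Borel set, scaled to have volume one. Let $\ell_r(x)$ be the fraction of the ball $B(x,r)$ that lies in $\mathcal M$. We assume $\ell_r(x)\ge e^{-Kd}$ for $x\in\mathcal M$ and $0<r\le\operatorname{diam}\mathcal M$. The effect of the boundary is measured by

$$
\Gamma_{\mathcal M}(R)=\int_{\mathcal M}\sup_{0<r\le R}\ell_r(x)^{-\gamma}\,dx-1,\qquad \gamma=1+|\alpha|+|\beta| .
$$

Let $\mathcal C(\mathcal M,K,\omega)$ be the set of pairs of densities that vanish off $\mathcal M$, take values in $[1/K,K]$ on $\mathcal M$, and have the nondecreasing modulus of continuity $\omega$ there.

## 4 Kernel Estimation

### 4.1 Upper Bounds

**Theorem 1 (Error in high dimensions).** Let $\alpha+\beta\ge0$, $(p,q)\in\mathcal S_d(K)$ and $|\log(m/n)|\le Kd$. There is a constant $C_0$ such that the following hold whenever $d\ge C_0$ and $n\ge e^{C_0d}$.

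(i) $\|\widehat D/\mathbb E\widehat D-1\|_2\le n^{-c}$.

(ii) $|\log(\mathbb E\widehat D/D)|\le C\,td$.

(iii) In the Rényi case, $|\log(\mathbb E\widehat D/D)|\le C\big(\tau\sqrt{1+\Lambda}+\tau^2\big)$.

If $d<C_0$, then $\|\widehat D/D-1\|_2\le Cn^{-c}$.

By (i) and Chebyshev's inequality, for large $d$ we have $|\log(\widehat D/\mathbb E\widehat D)|\le 2t$ with probability at least $1-n^{-c}$. With that probability, (iii) gives

$$
|\widehat\Lambda-\Lambda|\le C\big(\tau\sqrt{1+\Lambda}+\tau^2\big). \tag{2}
$$

So a divergence $\Lambda\ge1$ has small relative error once $\Lambda\gg d\,n^{-4/d}$. Relative error is the relevant measure when, as in [1], the kernel width is scaled to the data.

The gain from (ii) to (iii) comes from a cancellation. Averaging $p$ over a nearest-neighbor ball changes $\log p$ by about $t\,\Delta p/p=t(|\nabla\log p|^2+\Delta\log p)$, up to a constant. Each term can be of order $td$, but at a typical point of $p$ their sum is only of order $t\sqrt d$. The integral $D$ is carried by the density $\pi=p^{1+\alpha}q^\beta/D$, and the error depends on how atypical $\pi$ is for $p$ and $q$.

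### 4.2 Lower Bounds

**Theorem 2 (Sharpness).** Let $K\ge5$. After increasing $C_0$, the following hold for $d\ge C_0$.

(a) Consider the Rényi case with $n\ge e^{C_0d}$ and $|\log(m/n)|\le Kd$. For every $\Lambda\in[C(1+\tau^2),\,cd]$ there is a pair of Gaussians in $\mathcal S_d(K)$ with this value of $\Lambda$ and

$$\log(\mathbb E\widehat D/D)\ge c\,\tau\sqrt\Lambda .$$

(b) Let $\alpha+\beta>0$ and $m=n\ge e^{C_0d}$. For *every* $p$ with $(p,p)\in\mathcal S_d(K)$, taking $q=p$ gives

$$-C\,td\le\log(\mathbb E\widehat D/D)\le-c\,td .$$

(c) Consider the Rényi case with $m\le e^{cd}$. For *every* estimator of $\Lambda$ there is a pair in $\mathcal S_d(K)$ with $\Lambda\ge\beta(1-\beta)d/2$ on which the relative error exceeds $c$ with probability at least $1/3$.

At the left end of the interval in (a), the lower bound has order $\tau+\tau^2$. Thus both terms in (2) are needed.

Theorems 1 and 2 also give the exact $L_2$ risk. In the Rényi case, for large $d$ and $\tau\le1$,

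$$
c\,d\,n^{-4/d}\ \le\ \sup_{\mathcal S_d(K)}\mathbb E(\widehat D-D)^2\ \le\ C\,d\,n^{-4/d}. \tag{3}
$$

The upper bound uses $e^{-\Lambda}(e^{C\tau\sqrt{1+\Lambda}}-1)\le C'\tau$. The lower bound is (a) with constant $\Lambda$.

### 4.3 Bounded Support

**Theorem 3 ($L_2$ consistency, uniformly in the dimension).** Let $\alpha,\beta\in\mathbb R$ and $(p,q)\in\mathcal C(\mathcal M,K,\omega)$. For all $d,n,m$, with $R=C\sqrt d\,(\log N/N)^{1/d}$,

$$
\|\widehat D-D\|_2\le C\big(\omega(R)+\Gamma_{\mathcal M}(R)\big)+C^dN^{-c}.
$$

Now take $\mathcal M=[0,1]^d$ and $K\ge2$, fix $\omega$ with $\omega(0+)=0$, and let $N\to\infty$. The estimator is uniformly $L_2$ consistent if $dN^{-1/d}\to0$. When $m=n$ and $\alpha,\beta\ge0$ are not both zero, this condition is also necessary.

For a fixed support satisfying the conditions of [1], $\Gamma_{\mathcal M}(R)\to0$ by dominated convergence. So for densities with a common support and two-sided bounds, Theorem 3 contains the consistency theorem of [1], with a weaker condition on $k$.

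### 4.4 Summary

Table 1 lists the smallest $n_0$ such that the stated accuracy holds over $\mathcal S_d(K)$ for all $m=n\ge n_0$. Each entry follows by solving the bounds above for $n$.

**Table 1.** Sample sizes for large $d$ and small $\varepsilon$. The constants in $\Theta$ do not depend on $d$, $\varepsilon$ or $\Lambda$.

| Target | Accuracy | Sample size |
|---|---|---|
| Rényi divergence, $C\le\Lambda\le cd$ | relative error $\varepsilon$, probability $2/3$ | $\big(\Theta(d/(\varepsilon^2\Lambda))\big)^{d/4}$ |
| Hellinger affinity | $L_2$ error $\varepsilon$ | $\big(\Theta(d/\varepsilon^2)\big)^{d/4}$ |
| $\int pq$, $\int p^2$, $\int q^2$ | relative $L_2$ error $\varepsilon$ | $\big(\Theta(d/\varepsilon)\big)^{d/2}$ |

When $\Lambda$ is at least a constant times $d$, (2) shows that $(C/\varepsilon)^{d/2}$ points suffice. By Theorem 2(c), no estimator can manage with $e^{o(d)}$.

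## 5 Discussion and Conclusion

We have replaced a fixed-dimension consistency statement by matching bounds in $n$ and $d$. The bounds separate Rényi kernels from inner-product kernels in the direction observed in [1]. They also pass to Gram matrices. The matrix of Hellinger affinities is positive semi-definite, so symmetrizing and projecting its estimate cannot increase the Frobenius error. With the diagonal set to one, the upper bound in (3) therefore holds for the average entry, however many sample sets there are.

The constants are not optimized, and the theorems do not reach the sample sizes used in the experiments of [1]. The refined bound (2) is proved only for Rényi orders in $(0,1)$. Apart from Theorem 2(c), our lower bounds concern this estimator, and other methods may do better when $\Lambda\ll d$.

## References

[1] D. J. Sutherland, L. Xiong, B. Póczos and J. Schneider, "Kernels on sample sets via nonparametric divergence estimates," arXiv:1202.0302, 2012.

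[2] N. Leonenko, L. Pronzato and V. Savani, "A class of Rényi information estimators for multidimensional densities," *Ann. Statist.* 36, 2008.

[3] Q. Wang, S. R. Kulkarni and S. Verdú, "Divergence estimation for multidimensional densities via $k$-nearest-neighbor distances," *IEEE Trans. Inf. Theory* 55, 2009.

[4] B. Póczos and J. Schneider, "On the estimation of $\alpha$-divergences," *AISTATS*, 2011.

[5] L. Devroye and L. Györfi, "On the consistency of the Kozachenko–Leonenko entropy estimate," arXiv:2102.12952.

[6] S. Singh and B. Póczos, "Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators," *NIPS*, 2016.

[7] J. J. Ryu, S. Ganguly, Y.-H. Kim, Y.-K. Noh and D. D. Lee, "Nearest neighbor density functional estimation from inverse Laplace transform," arXiv:1805.08342.

[8] P. Zhao and L. Lai, "Minimax optimal estimation of KL divergence for continuous distributions," arXiv:2002.11599.

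[9] T. B. Berrett and R. J. Samworth, "Efficient two-sample functional estimation and the super-oracle phenomenon," arXiv:1904.09347.

[10] J. M. Steele, "An Efron–Stein inequality for nonsymmetric statistics," *Ann. Statist.* 14, 1986.

[11] Y.-K. Noh, M. Sugiyama, S. Liu, M. C. du Plessis, F. C. Park and D. D. Lee, "Bias reduction and metric learning for nearest-neighbor estimation of Kullback–Leibler divergence," *Neural Computation* 30, 2018.

[12] M. Radovanović, A. Nanopoulos and M. Ivanović, "Hubs in space: popular nearest neighbors in high-dimensional data," *JMLR* 11, 2010.

[13] H. Chen, "Dimension changes the scale-signal channel in nearest-neighbor two-sample testing," arXiv:2610.41271.

[14] S. Chewi and A. Wibisono, "Complexity of non-log-concave sampling in Fisher information," arXiv:2605.15859.

[15] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*, Springer, 2000.

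## Appendix

### $k$-NN Based Density Estimators

We use the standard volume bounds

$$
(4r^2/d)^{d/2}\le\mathcal V(r)\le(2\pi e\,r^2/d)^{d/2}, \tag{4}
$$

in which $\pi$ is the usual constant. Let $\bar p_r(x)=P(B(x,r))/\mathcal V(r)$, and define $\bar q_r$ likewise. Drop the index $i=1$, and put $u=P(B(X,\rho))$ and $v=Q(B(X,\nu))$. By the probability integral transform, $X,u,v$ are independent, with $u\sim\mathrm{Beta}(k,n-k)$ and $v\sim\mathrm{Beta}(k,m-k+1)$. We have $\xi=\tilde\xi e^y$, where

$$
\tilde\xi=b\,((n-1)u)^{-\alpha}(mv)^{-\beta}p(X)^\alpha q(X)^\beta,\qquad
y=\alpha\log\frac{\bar p_\rho(X)}{p(X)}+\beta\log\frac{\bar q_\nu(X)}{q(X)} .
$$

The formula for Beta moments gives $\log(\mathbb E\tilde\xi/D)=O(1/N)$.

Let $\mathbb P^*$ have density $\tilde\xi/\mathbb E\tilde\xi$ with respect to $\mathbb P$. Under $\mathbb P^*$ the variables $X,u,v$ remain independent, $X$ has density $\pi=p^{1+\alpha}q^\beta/D$, and the first Beta parameters become $k-\alpha$ and $k-\beta$. Moreover,

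$$
\log(\mathbb E\widehat D/D)=\log\mathbb E^*e^y+O(1/N). \tag{5}
$$

Under either law, $nu$ and $mv$ have exponential upper tails, and bounded negative moments of each order below the first Beta parameter, uniformly in $n$ and $m$.

### Variance

**Lemma 1.** Let $\kappa>2$, $\delta>0$ and $L\ge1$. Suppose that $\sup p$, $\mathbb E\xi^\kappa$, $\mathbb E(n\mathcal V(\rho))^\delta$ and $\mathbb E(m\mathcal V(\nu))^\delta$ are at most $L$. Then $\operatorname{Var}\widehat D\le CL^2N^{-c}$, where $C,c$ depend only on $\kappa,\delta$.

*Proof.* Let $T=N^{1/8}$, and define $R_1,R_2$ by $\mathcal V(R_1)=T/n$ and $\mathcal V(R_2)=T/m$. Put $\xi_i'=\xi_i\mathbf 1\{\xi_i\le T,\ \rho_i\le R_1,\ \nu_i\le R_2\}$ and $D'=n^{-1}\sum_i\xi_i'$. The inequalities of Minkowski, Hölder and Markov give

$$
\|\widehat D-D'\|_2\le\|\xi\|_\kappa\,\mathbb P(\xi\ne\xi')^{1/2-1/\kappa}\le CL^{1/2}N^{-c}.
$$

The Efron–Stein inequality bounds $\operatorname{Var}D'$ by half the sum of the mean squared changes of $D'$ when one observation is resampled.

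Resampling $X_j$ affects only the term $j$ and the terms with $X_i$ within $R_1$ of the old or new point. Given those two points, the number of such $i\ne j$ is binomial with mean at most $2LT$. Resampling $Y_j$ similarly affects a binomial number of terms, with mean at most $\mu=2LTn/m$. Each term lies in $[0,T]$, so

$$
\operatorname{Var}D'\le \frac{CT^2}{n^2}\big(nL^2T^2+m(\mu+\mu^2)\big)\le CL^2T^4/N=CL^2N^{-1/2}.\qquad\blacksquare
$$

### Moment Bounds

Let $\theta$ be uniform on the unit sphere, and let $\psi(z)=\log\mathbb Ee^{z\theta_1}$. The function $\Phi=e^\psi$ satisfies $\Phi''+(d-1)\Phi'/z=\Phi$. Hence $A=\psi'\ge0$ satisfies $(z^{d-1}A)'=z^{d-1}(1-A^2)$ for $z>0$. This gives first $A\le z/d$ and then $A\ge z/d-z^3/d^3$, so

$$
\frac{z^2}{2d}-\frac{z^4}{4d^3}\le\psi(z)\le\frac{z^2}{2d}. \tag{6}
$$

Write $U=-\log p$ and $F_r(x)=\mathbb E\,p(x+r\theta)$. Then $\bar p_r=\int_0^1F_{wr}\,d\,w^{d-1}\,\mathrm dw$ is an average of the $F_s$ with $s\le r$. If $p$ is $K$-smooth, then Taylor's formula, Jensen's inequality and (6) give

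$$
-\frac{Kr^2}2\le\log\frac{\bar p_r}{p}\le\frac{Kr^2}2+\frac{r^2|\nabla U|^2}{2d}. \tag{7}
$$

The next lemma allows constants that are exponential in $d$.

**Lemma 2.** Let $\alpha+\beta\ge0$, $(p,q)\in\mathcal S_d(K)$ and $|\log(m/n)|\le Kd$.

(a) We have $p(x)\ge e^{-C(d+|x|^2)}$, $|\nabla U(x)|^2\le C(d+|x|^2)$ and $|\log(\bar p_r/p)(x)|\le Cr^2(1+|x|^2/d)$. The same holds for $q$.

(b) We have $D\ge C^{-d}$, and $\mathbb E\xi^\kappa+\mathbb E\tilde\xi^\kappa\le C^d$ for a constant $\kappa>2$.

(c) Under both $\mathbb P$ and $\mathbb P^*$, the variables $e^{c|X|^2}$, $(n\mathcal V(\rho))^c$ and $(m\mathcal V(\nu))^c$ have means at most $C^d$.

*Proof.* (a) By (1), $\mathbb Ee^{|X|^2/(2K)}\le C^d$. So half the mass of $p$ lies in $B(0,C\sqrt d)$, and some $x_0$ in this ball has $U(x_0)\le Cd$. Also $U\ge-Kd$. Taylor's formula at $x_0-\nabla U(x_0)/K$ gives $|\nabla U(x_0)|^2\le2K(U(x_0)-\inf U)\le Cd$. Expanding around $x_0$ proves the first two claims, and (7) proves the third.

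(b) By (a) and (1), $|\log p|+|\log q|\le C(d+|x|^2)$. This gives $D\ge C^{-d}$.

We claim that for $0<\delta<1$ and $w=P(B(x,r))$,

$$
\Big|\log\frac{\bar p_r(x)}{\max(p(x),w)}\Big|\le C_\delta d+C\delta\Big(|x|^2+\log\frac1{1-w}\Big). \tag{8}
$$

For $r\le\delta\sqrt d$, this follows from (a) and $w=\mathcal V(r)\bar p_r\le C^d\bar p_r$. For larger $r$, (7) at radius $\delta\sqrt d$ gives $w\ge C_\delta^{-d}p(x)$. The left side of (8) is then at most $C_\delta d+|\log\mathcal V(r)|\le C'_\delta d+\delta r^2$. The tail bound $1-w\le C^de^{-(r-|x|)_+^2/(2K)}$ gives $r^2\le C(d+|x|^2+\log\frac1{1-w})$, which proves (8).

Put $p_n=\max(p,1/n)$ and $q_n=\max(q,1/n)$. The ratio $\max(p,u)/(nu)$ lies between $p_n\min(1,1/(nu))$ and $p_n\max(1,1/(nu))$. Since $\mathcal V(\rho)=u/\bar p_\rho$, (8) yields

$$
(n\mathcal V(\rho))^{-\alpha}\le C_\delta^d\,e^{C\delta|X|^2}(1-u)^{-C\delta}\big(1+(nu)^{-\alpha}\big)\,p_n(X)^\alpha .
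$$

The analogous bound holds for $(m\mathcal V(\nu))^{-\beta}$ with $q_n$, because $|\log(m/n)|\le Kd$.

Next, $p_n^\alpha q_n^\beta\le C^d+p^\alpha q^\beta$. This is clear when $\alpha,\beta\ge0$. If $\alpha<0$, the product is at most $p^\alpha q^\beta$ where $q\ge1/n$, and at most $n^{-\alpha-\beta}\le1$ elsewhere. The case $\beta<0$ is symmetric.

Choose $\kappa-2$ and $\delta$ small, with $\kappa\max(\alpha,\beta)<k$. The moments in $u$ and $v$ are then bounded, and independence gives

$$
\mathbb E\xi^\kappa\le C^d\int e^{C\delta|x|^2}\Big(p+p^{1+2\alpha}q^{2\beta}\,e^{C(\kappa-2)(d+|x|^2)}\Big)dx\le C^d
$$

by (1). The same integral bounds $\mathbb E\tilde\xi^\kappa$.

(c) By (8) and (a), $n\mathcal V(\rho)\le nu\,(1-u)^{-C}e^{C(d+|X|^2)}$, and similarly for $\nu$. Taking a small power proves the claim under $\mathbb P$. It transfers to $\mathbb P^*$, with $c$ halved, by Cauchy–Schwarz and $\|\tilde\xi/\mathbb E\tilde\xi\|_2\le C^d$. $\blacksquare$

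### Averages over Balls

The next two lemmas establish the cancellation described in Section 4.1. They use only $K$-smoothness. We write $\mathbb E_p$ for integration against $p$.

**Lemma 3.** Let $p$ be $K$-smooth and $W=\Delta p/p=|\nabla U|^2-\Delta U$. Then

$$
\mathbb E_pe^{\lambda W}\le e^{3K^2\lambda^2d}\qquad\text{for }|\lambda|\le1/(3K).
$$

*Proof.* For $|\mu|\le1/(2K)$, the map $x\mapsto x-\mu\nabla U(x)$ is injective with positive Jacobian. Hence

$$
1\ge\int p(x-\mu\nabla U)\det(I-\mu\nabla^2U)\,dx .
$$

Taylor's formula gives $p(x-\mu\nabla U)\ge p(x)\exp\big((\mu-K\mu^2/2)|\nabla U|^2\big)$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the log-determinant is at least $-\mu\Delta U-K^2\mu^2d$. Using $|\nabla U|^2\le W+Kd$ in the term of order $\mu^2$, we obtain

$$
\mathbb E_p\exp\big((\mu-K\mu^2/2)W\big)\le\exp\big(\tfrac32K^2\mu^2d\big).
$$

Every $|\lambda|\le1/(3K)$ equals $\mu-K\mu^2/2$ for an admissible $\mu$ with $|\mu|\le4|\lambda|/3$. $\blacksquare$

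**Lemma 4.** Let $p$ be $K$-smooth and $R^2=hd$ with $h\le1/(6K)$. There is a function $S_p\ge\sup_{r\le R}|\log(\bar p_r/p)|$ such that

$$
\mathbb E_pe^{\lambda S_p}\le2\exp(12K^2\lambda^2h^2d)\qquad\text{for }1\le\lambda\le1/(6Kh).
$$

*Proof.* Each function $s\mapsto e^{Ks^2/2}p(x+s\theta)$ is log-convex. Thus $e^{Ks^2/2}F_s(x)$ is convex and even in $s$, and so it is nondecreasing for $s\ge0$. For $0<w\le1$ this gives $F_{ws}\le e^{Ks^2(1-w^2)/2}F_s\le w^{-Ks^2}F_s$. Integrating over $w$, we get

$$
\bar p_s\le\frac{F_s}{1-Ks^2/d}\le2F_s\qquad(s\le R). \tag{9}
$$

Let $W_s(x)=\int_{B(x,s)}pW\big/\int_{B(x,s)}p$. By the divergence theorem,

$$
\partial_s\log F_s=\frac sd\,\frac{\bar p_s}{F_s}\,W_s . \tag{10}
$$

Define

$$
S_p=h\int_0^R|W_s|\,\frac{2s\,ds}{R^2}.
$$

By (9) and (10), $|\log(F_r/p)|\le S_p$ for all $r\le R$. The same then holds for $\bar p_r$, which is an average of the $F_s$.

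By Jensen's inequality, $\bar p_se^{\mu|W_s|}$ is at most the average of $pe^{\mu|W|}$ over the ball of radius $s$. So Lemma 3 gives

$$
\int\bar p_s\,e^{\mu|W_s|}\le2e^{3K^2\mu^2d}\qquad(0\le\mu\le1/(3K)).
$$

It remains to replace the weight $\bar p_s$ by $p$. Let $H=\sup_{s\le R}\int p^2/\bar p_s$, which is finite by (7). Jensen's inequality in $s$ and Cauchy–Schwarz give

$$
\mathbb E_pe^{\lambda S_p}\le\sup_{s\le R}\int p\,e^{\lambda h|W_s|}\le\big(2He^{12K^2\lambda^2h^2d}\big)^{1/2}. \tag{11}
$$

On the other hand, $p/\bar p_s\le e^{S_p}$, so $H\le\mathbb E_pe^{S_p}$. Taking $\lambda=1$ in (11) gives $H\le2e^{12K^2h^2d}$. Substituting this back into (11) proves the lemma. $\blacksquare$

### Proof of Theorem 1

Below, "$d$ is large" and "$t$ is small" are arranged by increasing $C_0$. Except in the last step, the other constants do not depend on $C_0$. We may assume $1/N\le t$.

*Large radii.* Put $Z=\max(\rho^2,\nu^2)/(td)$. By (4) and Lemma 2(c), $Z^{cd}$ has mean at most $C^d$ under both laws. Lemma 2(a) gives $|y|\le Ctd\,Z(1+|X|^2/d)$. For large $d$, under both laws,

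$$
\|Z\|_8\le C,\qquad\big\||X|^2/d\big\|_8\le C,\qquad\|y\|_4\le Ctd . \tag{12}
$$

Let $\mathcal E=\{Z>M\}$, which has probability at most $(C/M)^{cd}$ under both laws. Since $|e^y-1|\le|y|(1+e^y)$, Hölder's inequality and Lemma 2(b) give

$$
\mathbb E^*\big[|e^y-1|;\mathcal E\big]\le\frac{\|\xi+\tilde\xi\|_2\,\|y\|_4\,\mathbb P(\mathcal E)^{1/4}}{\mathbb E\tilde\xi}\le C^d\,td\,(C/M)^{cd/4}.
$$

Fix the constant $M$ so large that

$$
\mathbb P^*(\mathcal E)\le e^{-d},\qquad\mathbb E^*\big[|e^y-1|;\mathcal E\big]\le te^{-d}. \tag{13}
$$

Set $h=Mt$ and $R^2=hd$, so that $\rho,\nu\le R$ off $\mathcal E$.

Suppose that $S\ge0$ is a function with $|y|\le S(X)$ off $\mathcal E$. Then (13) gives $\mathbb E^*e^y\le\mathbb E_\pi e^S+te^{-d}$. In the other direction, Jensen's inequality, (12) and (13) give

$$
\log\mathbb E^*e^y\ge\mathbb E^*y\ge-\mathbb E_\pi S-Ctd\,e^{-d/2}.
$$

Together with (5), these yield

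$$
|\log(\mathbb E\widehat D/D)|\le\log\mathbb E_\pi e^S+Ct . \tag{14}
$$

*Part (ii).* By Lemma 2(a) we may take $S(x)=Ct(d+|x|^2)$. For small $t$, Jensen's inequality and Lemma 2(c) give $\log\mathbb E_\pi e^S\le Ctd$.

*Part (iii).* Take $S=S_p+S_q$ from Lemma 4. For $1\le\lambda\le c/t$, Hölder's inequality gives

$$
\mathbb E_\pi e^{\lambda(1-\beta)S_p}=e^\Lambda\int\big(pe^{\lambda S_p}\big)^{1-\beta}q^\beta\le2\exp(\Lambda+C\lambda^2\tau^2).
$$

The same bound holds for $\mathbb E_\pi e^{\lambda\beta S_q}$. If also $\lambda\ge\lambda_0=2/\min(\beta,1-\beta)$, then Cauchy–Schwarz and Jensen's inequality give

$$
\log\mathbb E_\pi e^S\le C\Big(\frac{1+\Lambda}\lambda+\lambda\tau^2\Big).
$$

Choose $\lambda=\lambda_0+c'\sqrt{1+\Lambda}/\tau$. By Lemma 2(b), $\Lambda\le Cd$, so $\lambda\le c/t$ when $c'$ and $t$ are small. Now (14) proves (iii).

*Part (i).* Lemmas 1 and 2 give $\operatorname{Var}\widehat D\le C^dn^{-c}$. Part (ii) and Lemma 2(b) give $\mathbb E\widehat D\ge C^{-d}$. The factors $C^d$ are absorbed by a small power of $n$ when $n\ge e^{C_0d}$.

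*Bounded dimension.* If $d<C_0$, the same variance bound holds. Also,

$$
\mathbb E|\xi-\tilde\xi|\le\|\xi+\tilde\xi\|_2\,\|\min(1,|y|)\|_2\le C\big(\mathbb E|y|^{c}\big)^{1/2}\le Cn^{-c'}
$$

for small $c$, by the bounds preceding (12). Since $\mathbb E\tilde\xi=D(1+O(1/N))$ and $D\ge c$, the last claim follows. $\blacksquare$

### Proof of Theorem 2

**Part (a).** Let $p=\mathcal N(0,I)$ and $q=\mathcal N(0,I/(1+\delta))$, where $\delta=a/\sqrt d\le1$. This pair lies in $\mathcal S_d(2)$. We have $\pi=\mathcal N(0,I/(1+\beta\delta))$ and

$$
\Lambda=\tfrac d2\big[\log(1+\beta\delta)-\beta\log(1+\delta)\big].
$$

This is continuous in $a$ and lies between $ca^2$ and $Ca^2$.

For the density $\mathcal N(0,\sigma^2I)$, the ratio $\Delta p/p$ equals $|x|^2/\sigma^4-d/\sigma^2$. The logarithm of the spherical average at radius $s$, divided by the density, equals $\psi(s|x|/\sigma^2)-s^2/(2\sigma^2)$. Write $W^p=\Delta p/p$ and $W^q=\Delta q/q$. Then (6) and Jensen's inequality over the radius give

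$$
\log\frac{\bar p_r}p\le\frac{r^2}{2d}(W^p)_+,\qquad
\log\frac{\bar q_r}q\ge\frac{r^2}{2(d+2)}W^q-\frac{Cr^4|x|^4}{d^3}.
$$

Under $\pi$, both $W^p$ and $W^q$ have standard deviation at most $C\sqrt d$. Their means satisfy $\mathbb E_\pi W^p\le0$ and $\mathbb E_\pi W^q\ge(1-\beta)a\sqrt d$.

Since $v\le\mathcal V(\nu)\sup q$ and $\mathbb P^*(mv\ge c)\ge1/2$, (4) gives $\mathbb E^*\nu^2\ge c\,td$. Split $W^p$ and $W^q$ into their means and fluctuations, and apply Cauchy–Schwarz with (12). This gives

$$
\mathbb E^*y\ge c\,a\tau-C\tau-C\tau^2 .
$$

For $a\ge C(1+\tau)$, (5) and Jensen's inequality yield $\log(\mathbb E\widehat D/D)\ge c\,a\tau$, which proves (a).

**Part (b).** The lower bound is Theorem 1(ii). For the upper bound, let $\eta=\alpha+\beta$, so that $\pi=p^{1+\eta}/D$ is $(1+\eta)K$-smooth. We keep $\mathcal E$, $h$ and $R$ from the proof of Theorem 1. By Lemma 2(c), we can fix a constant $M_1$ such that $\mathcal K=\{|x|^2\le M_1d\}$ has $\pi(\mathcal K^c)\le e^{-d}$.

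*Step 1: $W$ is negative on most of $\pi$.* Put $U_\pi=-\log\pi$. A dilation and Taylor's formula give, for $\mu>0$,

$$
1=(1+\mu)^d\int\pi((1+\mu)x)\,dx\ge(1+\mu)^d\,\mathbb E_\pi\exp\big(-\mu\,x\cdot\nabla U_\pi-C\mu^2|x|^2\big).
$$

Taking $\mu$ to be a small constant shows that $\pi(\mathcal K\cap\{x\cdot\nabla U_\pi\le d/2\})\le e^{-cd}$. Hence $|\nabla U|^2\ge cd$ outside a set of $\pi$-measure $2e^{-cd}$. Now

$$
W=\frac{\Delta\pi/\pi}{1+\eta}-\eta|\nabla U|^2 .
$$

By Lemma 3 applied to $\pi$, the first term exceeds any fixed positive multiple of $d$ only with exponentially small probability. So there is a constant $c_1>0$ with

$$
\pi(W>-c_1d)\le Ce^{-cd}. \tag{15}
$$

*Step 2: ball averages are too small.* For $s\le R$, the function $\bar p_s\,(W_s+c_1d)_+$ is at most the ball average of $p\,(W+c_1d)_+$. By (7), $\pi/\bar p_s\le e^{Ctd}p^\eta/D$. Within distance $R$ of $\mathcal K$ we have $|W|\le Cd$. There the ball average of $p^\eta$ is at most $e^{Ctd}p^\eta$, by the argument for (7). Fubini's theorem and (15) therefore give

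$$
\int_{\mathcal K}\pi\,(W_s+c_1d)_+\le Cd\,e^{Ctd}\,\pi(W>-c_1d)\le e^{-cd}
$$

for small $t$ and large $d$. Thus $J=\int_0^R(W_s+c_1d)_+\,2s\,ds/R^2$ satisfies $\pi(\mathcal K\cap\{J>1\})\le e^{-cd}$.

On $\mathcal K$ we have $|W_s|\le Cd$. So (9) and (10) give, for $r,s\le R$,

$$
|\log(F_r/F_s)|\le C|r^2-s^2|,\qquad|\log(\bar p_s/F_s)|\le Ct . \tag{16}
$$

In the second bound, the upper estimate is (9). The lower estimate follows from the first bound by Jensen's inequality over the radius. In particular $1/2\le\bar p_s/F_s\le2$, and integrating (10) gives $\log(F_r/p)\le-c_1r^2/4+hJ$. Hence

$$
\log(\bar p_r/p)\le-c_1r^2/4+Ct\qquad\text{on }\mathcal K\cap\{J\le1\},\ r\le R. \tag{17}
$$

*Step 3: conclusion.* For a small constant $\delta$, let

$$
G=\mathcal E^c\cap\{X\in\mathcal K,\ J(X)\le1,\ |\log nu|\le\delta d,\ |\log nv|\le\delta d\}.
$$

Then $\mathbb P^*(G^c)\le Ce^{-c_\delta d}$. On $G$ we have $\rho^2\ge c\,td$, because $u\le e^{Kd}\mathcal V(\rho)$. The identity $(\rho/\nu)^d=(u/v)\,\bar p_\nu/\bar p_\rho$ and Lemma 2(a) give $|\log(\rho/\nu)|\le2\delta+Ct$. So $|\rho^2-\nu^2|\le C(\delta+t)td$. By (16) and (17), on $G$,

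$$
y=\eta\log\frac{\bar p_\rho}p+\beta\log\frac{\bar p_\nu}{\bar p_\rho}\le-c\,td+C(\delta+t)td+Ct\le-c_2td .
$$

Here we first fix $\delta$, and then take $t$ small and $d$ large. It follows that

$$
\mathbb E^*e^y\le e^{-c_2td}+c_2td\,\mathbb P^*(G^c)+\mathbb E^*\big[|e^y-1|;G^c\big].
$$

Off $\mathcal E$ we have $|e^y-1|\le Se^S$ with $S=Ct(d+|X|^2)$. By Hölder's inequality, Lemma 2(c) and (13), the last term is at most $Ctd\,e^{Ctd}\,\mathbb P^*(G^c)^{1/2}+te^{-d}$. Therefore, for small $t$ and large $d$,

$$
\mathbb E^*e^y\le e^{-c_2td}+td\,e^{-cd}\le e^{-c_2td/2}.
$$

Equation (5) completes the proof of (b).

**Part (c).** Let $p=\mathcal N(0,I)$ and $q=\mathcal N(\sqrt d\,e_1,I)$. Then $\Lambda=\beta(1-\beta)d/2$ and $\pi=\mathcal N(\beta\sqrt d\,e_1,I)$.

Fix a smooth $\chi\ge0$ supported in $[0,(1+\beta)/2]$, with $|\chi''|\le1$ and $\chi(\beta)>0$. Let $q'=q\,e^{-d\chi(x_1/\sqrt d)}/z_0$, where $z_0$ is the normalizing constant. The total variation distance between $q$ and $q'$ is at most $1-z_0\le e^{-(1-\beta)^2d/8}$.

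For large $d$ we have $q'\le2q$. Hence $p^{1-2\beta}(q')^{2\beta}\le4e^{4d-|x|^2/4}$, and both $(p,q)$ and $(p,q')$ lie in $\mathcal S_d(5)$. The value $D'$ for $(p,q')$ satisfies

$$
D'/D=z_0^{-\beta}\,\mathbb E_\pi e^{-\beta d\chi(x_1/\sqrt d)}\le e^{-c_3d}.
$$

So the two values of $\Lambda$ differ by at least $c_3d$, and both are at most $Cd$.

If $m\le e^{cd}$ with $c$ small, the two laws of the data are within $1/3$ in total variation. Any estimator then errs by at least $c_3d/2$ with probability at least $1/3$ under one of them. $\blacksquare$

### Proof of Theorem 3

Since $\rho,\nu\le\operatorname{diam}\mathcal M$, both $\bar p_\rho(X)$ and $\bar q_\nu(X)$ lie in $[e^{-Kd}/K,\,K]$. Hence $e^y\le C^d$, $\mathcal V(\rho)\le C^du$ and $\mathcal V(\nu)\le C^dv$. Lemma 1 applies with $L=C^d$ and gives $\operatorname{Var}\widehat D\le C^dN^{-c}$.

By (4) and the exponential tails of $nu$ and $mv$, we have $\mathbb P^*(\max(\rho,\nu)>R)\le C/N$ when the constant in $R$ is large. This event contributes at most $C^d/N$ to $\mathbb E^*|e^y-1|$.

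For $r\le R$, the ratio $\bar p_r/(p\,\ell_r)$ lies in $[K^{-2},K^2]$ and within $K\omega(R)$ of one. The same holds for $q$. So when $\rho,\nu\le R$,

$$
|e^y-1|\le C\omega(R)+C\Big(\sup_{r\le R}\ell_r(X)^{-\gamma}-1\Big).
$$

Since $\pi\le C$ and $D\le C$, (5) proves the stated bound.

*Sufficiency on the cube.* By convexity, $\ell_r(x)$ is nonincreasing in $r$. So $\ell_r\ge1/\mathcal V(\sqrt d)\ge e^{-2d}$ for $r\le\sqrt d$.

Let $z$ be uniform in $B(0,R)$ with $R\le1/2$. Given the values $|z_j|$, the signs of the coordinates are independent and uniform. At least one sign keeps $x_j+z_j$ in $[0,1]$, and both do unless $|z_j|>\min(x_j,1-x_j)$. Thus

$$
\ell_R(x)\ge\mathbb E_z\,2^{-\#\{j:\ |z_j|>\min(x_j,1-x_j)\}}.
$$

Jensen's inequality and integration over $x$ give

$$
1+\Gamma_{\mathcal M}(R)\le\mathbb E_z\prod_j\big(1+2^{\gamma+1}|z_j|\big)\le\exp\big(2^{\gamma+1}\sqrt d\,R\big).
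$$

If $\varepsilon=dN^{-1/d}\le1$, then

$$
\sqrt d\,R=C\varepsilon\big(d\log(d/\varepsilon)\big)^{1/d}\le C\varepsilon\big(1+\log(1/\varepsilon)\big).
$$

So $\omega(R)$, $\Gamma_{\mathcal M}(R)$ and $C^dN^{-c}$ all tend to zero as $\varepsilon\to0$.

*Necessity on the cube.* Take $p=q=1$, so that $e^y=\ell_\rho^\alpha\ell_\nu^\beta\le1$. With $\mathbb P^*$-probability at least $1/2$, independently of $X$, we have $nu,nv\ge c$. On this event $\rho,\nu\ge r_0=c\sqrt d\,n^{-1/d}$.

For $z$ uniform in $B(0,r_0)$, the sum $\Sigma=\sum_j|z_j|$ is at most $\sqrt d\,r_0$ and has mean at least $c\sqrt d\,r_0$. By convexity of the exponential,

$$
\int_{\mathcal M}\ell_{r_0}=\mathbb E\prod_j(1-|z_j|)_+\le\mathbb Ee^{-\Sigma}\le1-c\min(1,dn^{-1/d}).
$$

Since $1-\ell^{\alpha+\beta}\ge\min(1,\alpha+\beta)(1-\ell)$ for $\ell\in[0,1]$, we obtain $1-\mathbb E^*e^y\ge c\min(1,dn^{-1/d})$. By (5), $\mathbb E\widehat D\to D$ therefore forces $dn^{-1/d}\to0$. $\blacksquare$
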